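# Mutual Information Surprise under Drift: The Sharp Exponent of Detection Time on Large Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

An autonomous system is *well-regulated* if its input-output distribution drifts while its mutual information stays constant. How long does it take to notice that the mutual information has changed? We consider systems with $K$ input-output pairs that supply $m$ independent observations per time frame and may drift arbitrarily between frames. Our results are worst-case, for a fixed jump $\Delta$ and a fixed error level, as both alphabets grow.

When the baseline is known and $\sqrt K\log^{10}K\le m=o(K/\log K)$, the necessary and sufficient number of frames is $\exp\{(\kappa(\Delta)+o(1))K/m\}$. The constant $\kappa$ is given by an extremal problem for characteristic functions. An unknown baseline replaces $\kappa(\Delta)$ by $\kappa(\Delta/2)$. When $m\le\sqrt K/\log^{10}K$, no number of frames suffices.

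The analysis also determines the leading constant in a classical problem. Estimating entropy on $K$ symbols to a fixed accuracy $\epsilon$ takes $(\kappa(2\epsilon)+o(1))K/\log K$ samples.

## 1 Introduction

Picture ten mobile sensors mapping a pollution field. Each takes one reading, the wind moves the plume, and the next ten readings come from a different distribution. Wang, Zeng, Liu and Ding [1] study this scene and report that a conventional drift detector fires constantly in it. They propose that a machine should tolerate drift and be surprised only when the mutual information between its inputs and outputs changes. They call this signal *Mutual Information Surprise* (MIS).

Their proposal poses an unusual statistical problem. The null hypothesis fixes one nonlinear functional and lets everything else move. The observations at any one time are too few to estimate that functional, and pooling them over time estimates the mutual information of a mixture, which can be entirely different.

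Can such a surprise be detected at all, and how soon? We study a system whose $t$-th frame consists of
$$(x_{t,1},y_{t,1}),\dots,(x_{t,m},y_{t,m})\ \overset{\text{i.i.d.}}{\sim}\ P_t\quad\text{on }\mathcal X\times\mathcal Y,\qquad K=|\mathcal X||\mathcal Y|. \tag{1}$$
For a fixed jump and error level, in the worst case as both alphabets grow, we obtain three results.

- **A sharp detection law.** From just above $m=\sqrt K$ to $m$ of order $K/\log K$, we determine the logarithm of the number of frames needed, with its leading constant. The lower bound uses systems whose mutual information is *exactly* constant.
- **A blind zone.** Just below $m=\sqrt K$, two randomly drifting well-regulated systems with different mutual information can produce identically distributed streams. "Just above" and "just below" hide a factor $\log^{10}K$.
- **Consequences for entropy.** We find the constant in the $K/\log K$ sample complexity of entropy estimation at fixed accuracy. We also show that merely beating a coin toss takes $\sqrt K$ samples, up to logarithmic factors.

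Section 2 reviews existing approaches. Section 3 states the detection law and a test sequence that attains its exponent. Section 4 treats entropy estimation, and Section 5 concludes. All proofs are in the Appendix.

## 2 Current Approaches and Their Limitations

We first fix notation. Write $A=|\mathcal X|$ and $B=|\mathcal Y|$, with $A\ge B$ by symmetry. Logarithms are natural, $I(P)$ is mutual information, $H$ is entropy, and $\psi(u)=u\log u$. The $L_1$ norm is $|\cdot|$, and $\operatorname{sinc}x=(\sin x)/x$. A variable $Z$ has *variance proxy* $v$ if $\mathbb Ee^{\lambda(Z-\mathbb EZ)}\le e^{\lambda^2v/2}$ for all real $\lambda$.

### The Family of Plug-in Tests

The MIS of [1] is an increment of the plug-in estimator. Its acceptance band has a width obtained from McDiarmid's inequality. In the undersampled regime, its center is computed for samples in which no value repeats. The center therefore describes the estimator's bias, which dominates on large alphabets [2].

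### The Family of Large-Alphabet Estimators

Valiant and Valiant [3, 4] showed that entropy estimation takes order $K/\log K$ samples. Jiao, Venkat, Han and Weissman [5] and Wu and Yang [6] found the minimax rate through polynomial approximation. These results assume a fixed distribution and hold up to constant factors. Entropy equivalence testing [7] detects an entropy gap, but its null hypothesis is equality of the two distributions.

We borrow the duality between linear estimators and pairs of priors from [4, 6]. Polyanskiy and Wu [8] develop that duality generally and combine it with complex analysis of Poisson mixtures, as we also do.

### The Family of Few-Observation Results

Work on heterogeneous populations [9, 10] exploits the fact that $m$ observations per source reveal only $m$ moments. Hernández [11] applies this to mutual information with a binary output. These models do not require each source to have the same information.

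That requirement is closer to threshold degree in complexity theory. Bouland, Chen, Holden, Thaler and Vasudevan [12] proved a threshold-degree bound with exponent $1/4$ and deduced that approximating entropy with any advantage over guessing takes polynomially many samples. Bun, Kothari and Thaler [13] reached exponent $1/2$ for approximate degree, which concerns bounded error. Our use of rapidly decaying priors is inspired by their dual polynomials.

### Reflection

For a fixed distribution, an unknown constant changes the sample size by a constant factor. Under drift, the same constant enters the exponent of the detection time. Finding that time therefore requires sharp bounds on both sides, together with hard instances that obey the null hypothesis exactly.

## 3 The Detection Time of a Surprise

### 3.1 The Problem and Its Constant

**Definition 1** (after [1]). A system (1) with independent frames is *well-regulated* on a set of frames if $I(P_t)$ is constant there. The distributions are otherwise arbitrary.

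**Definition 2.** Fix $\Delta>0$ and $\rho\in(0,1/2)$. Tests may be randomized, and both worst-case error probabilities must be at most $\rho$.

1. *Known baseline.* Let $n_1$ be the least $n$ such that, for every $a$, some test on $n$ frames distinguishes systems well-regulated at level $a$ from systems well-regulated at a level at least $\Delta$ away.
2. *Unknown baseline.* Let $n_2$ be the least $n$ such that some test on $2n$ frames distinguishes systems well-regulated throughout from systems well-regulated on each half, at levels at least $\Delta$ apart.

For a finite measure $\mu$ on $[0,\infty)$, put
$$\phi_\mu(t)=\int\cos(t\sqrt u)\,d\mu(u).$$
When $\mu$ is a probability law, this is the characteristic function of $\pm\sqrt u$ with a random sign. Call a pair $(\mu_0,\mu_1)$ *$\tau$-matched* if $\phi_{\mu_0}=\phi_{\mu_1}$ on $[0,\tau]$, and define
$$\operatorname{gap}(\mu_0,\mu_1)=4\int_0^\infty\frac{\phi_{\mu_1}(t)-\phi_{\mu_0}(t)}{t^3}\,dt .$$
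The gap of a matched pair equals $\int\psi\,d(\mu_1-\mu_0)$ whenever $\psi$ is integrable.

**Definition 3.** Let $\Gamma(\tau)$ be the supremum of the gap over $\tau$-matched probability laws with means at most one. Set
$$\kappa(\Delta)=\tau^2/4,\qquad\text{where }\Gamma(\tau)=\Delta .$$

**Proposition 1.** *The function $\Gamma$ is a continuous, strictly decreasing bijection of $(0,\infty)$, and $\kappa(\Delta)\le1/\Delta$. If $\mathcal E_k$ is the error of best uniform approximation of $\psi$ on $[0,1]$ by polynomials of degree $k$, then*
$$\lim_{\Delta\downarrow0}\Delta\,\kappa(\Delta)=2b_*,\qquad b_*=\lim_{k\to\infty}k^2\mathcal E_k .$$

The constant $b_*$ goes back to Ibragimov. The numerical value reported in [5] is about $0.227$.

### 3.2 Bounding the Detection Time

**Theorem 1.** *Fix $\Delta>0$, $\rho\in(0,1/2)$ and $j\in\{1,2\}$, and let $A,B\to\infty$ at arbitrary relative rates.*

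*(a) If $\sqrt K\log^{10}K\le m=O(K/\log K)$, then*
$$\log n_j=\max\Big\{0,\ \kappa(\Delta/j)\frac Km-\log K\Big\}+o\Big(\frac Km\Big).$$

*(b) If $m\ge cK/\log K$ for a fixed $c>\kappa(\Delta/j)$, then eventually $n_j=1$.*

*(c) If $m\le\sqrt K/\log^{10}K$, then eventually $n_j=\infty$. There are two priors, supported on level sets of $I$ at least $\Delta$ apart, under which a frame has exactly the same distribution.*

### 3.3 What Does the Law Actually Tell Us?

Table 1 separates the regimes.

**Table 1.** Detection time, with $\kappa=\kappa(\Delta/j)$.

| Observations per frame | Frames needed |
|---|---|
| $m\le\sqrt K/\log^{10}K$ | $\infty$ |
| $\sqrt K\log^{10}K\le m=o(K/\log K)$ | $\exp\{(\kappa+o(1))K/m\}$ |
| $m\sim cK/\log K$, $0<c<\kappa$ | $K^{\kappa/c-1+o(1)}$ |
| $m\sim cK/\log K$, $c>\kappa$ | $1$ |

**Waiting is a poor substitute for sampling faster.** In the second regime, doubling the number of sensors replaces the detection time by roughly its square root.

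**Sampling acts as a low-pass filter.** Write a cell probability as $u/K$. The proofs show that sampling attenuates the oscillation $\cos(t\sqrt u)$ by about $e^{-t^2K/(8m)}$. With $n$ frames and $K$ cells, frequency $\tau$ becomes visible when $nK\approx e^{\tau^2K/(4m)}$. The higher frequencies can conceal $\Gamma(\tau)$ nats.

**Silence does not certify regulation.** In the blind zone, any rule with false-alarm probability at most $\rho$ on all well-regulated systems detects some jump with probability at most $\rho$. This includes $m=1$, where every observation may have its own distribution.

### 3.4 A Test Sequence That Attains the Exponent

We score each frame separately and then compare average scores. Fix $\tau>0$ and $\eta\in(0,1)$, and put $m'=m/(1+\eta/2)$ and $s=m'/K$. Given an entire function $G$, define $\hat G$ by
$$e^\lambda G(\lambda/s)=\sum_{k\ge0}\hat G(k)\frac{\lambda^k}{k!}. \tag{2}$$

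1. **Subsample.** Draw an independent $N\sim\operatorname{Poisson}(m')$ and keep the first $\min(N,m)$ observations of frame $t$. Form the cell, row and column counts $N_{xy},N_x,N_y$.
2. **Score.** Compute
$$\hat I_t=\log K+\frac1K\Big[\sum_{x,y}\hat G(N_{xy})-\sum_x\hat G(N_x)-\sum_y\hat G(N_y)\Big].$$
3. **Compare.** For $n\le t/2$, let $\mathrm{MIS}_{t,n}$ be the average of the last $n$ scores minus the average of the preceding $n$.

Let $\Delta I_{t,n}$ denote the same difference of averages for the true values $I(P_i)$.

**Theorem 2.** *There are $G$ and $C$, depending only on $\tau$ and $\eta$, for which the following holds. Suppose $A,B\ge C$ and $C\sqrt K\le m\le K$, and set*
$$\beta=\Gamma(\tau)+\eta,\qquad v=\frac{C\log^2K}{K}\exp\Big\{(1+\eta)\frac{\tau^2K}{4m}\Big\}.$$
*For every $P_t$, the score $\hat I_t$ has absolute bias at most $\beta/2$ and variance proxy $v$. Even if $P_t$ depends on earlier frames, with probability at least $1-\rho$,*
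$$|\mathrm{MIS}_{t,n}-\Delta I_{t,n}|\le\beta+\sqrt{\frac{4v\log(2t^3/\rho)}{n}}\qquad\text{for all }t\text{ and }n\le t/2. \tag{3}$$

Declaring a surprise when $|\mathrm{MIS}_{t,n}|$ exceeds the right side of (3) thus controls false alarms over an unlimited run. A jump $\Delta>2\beta$ is caught with windows of length $O(1+v\log(t/\rho))$, provided that many frames precede it.

## 4 Entropy Estimation: A Case Study

The same proofs give two results without drift.

**Corollary 1.** *Fix $\epsilon>0$ and $\rho\in(0,1/2)$. As $K\to\infty$, the least number of i.i.d. samples with which the entropy of every distribution on $K$ symbols can be estimated within $\epsilon$, with probability at least $1-\rho$, is*
$$\big(\kappa(2\epsilon)+o(1)\big)\frac K{\log K}.$$
*The same holds for mutual information as $A,B\to\infty$.*

By Proposition 1, $\kappa(2\epsilon)\sim b_*/\epsilon$ as $\epsilon\downarrow0$. To our knowledge, only the order of this sample size was known [3–6].

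**Corollary 2.** *Fix $\Delta>0$ and let $K$ be large. Consider deciding between $H\le h$ and $H\ge h+\Delta$ with success probability strictly above $1/2$ on every such distribution on $K$ symbols. For every $h$, $O(\sqrt K)$ samples suffice. For some $h$, more than $\sqrt K/(2\log^{10}K)$ are necessary.*

This determines the exponent for the entropy problem considered in [12].

## 5 Conclusion

We asked how long a drifting system needs to notice a fixed change in its mutual information. On large alphabets, one constant $\kappa$ governs both the exponential worst-case waiting time and the frame size at which a single frame suffices.

Three questions remain. We have not located the transition within the polylogarithmic window around $\sqrt K$, although Theorem 2 gives finite detection time above $C\sqrt K$. We have not treated jumps that shrink with $K$. Finally, a system that chooses its inputs within a frame may escape our lower bounds.

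## Appendix

We begin with facts about matched pairs and prove Proposition 1 and Theorem 2. We then construct the hard systems and deduce Theorem 1 and the corollaries.

Throughout, $L=\log K$. Positive constants $c,C$ may depend on fixed parameters and priors, but not on $A,B,m$. For $d_H^2(p,q)=\sum(\sqrt p-\sqrt q)^2$, we use $\mathrm{TV}^2\le d_H^2\le2\,\mathrm{TV}$ and subadditivity of $d_H^2$ over products. We also use three standard results.

- **Minimax** [14]. For a function continuous and affine in each of two variables ranging over convex sets, the first compact, $\inf_g\max_\mu=\sup_\mu\inf_g$.
- **Bounded differences** [15]. A function of $k$ independent variables that changes by at most $b$ in each has variance proxy $kb^2/4$.
- **Continuity of entropy** [16, Theorem 17.3.3]. On $B\ge2$ symbols, $|p-q|\le\epsilon\le1/2$ implies $|H(p)-H(q)|\le\epsilon\log(B/\epsilon)$.

### Matched Pairs

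Substituting $t\mapsto t/\sqrt u$ shows that
$$4\int_0^\infty\Big(\cos(t\sqrt u)-1+\tfrac12t^2u\,\mathbf 1_{t\le\tau}\Big)\frac{dt}{t^3}=\psi(u)-c_\tau u$$
for a real constant $c_\tau$. Hence $\psi=\psi_\tau+h_\tau$, where
$$\psi_\tau(u)=4\int_0^\tau\Big(\cos(t\sqrt u)-1+\tfrac12t^2u\Big)\frac{dt}{t^3}+c_\tau u-\frac2{\tau^2},\qquad h_\tau(u)=4\int_\tau^\infty\cos(t\sqrt u)\frac{dt}{t^3}.$$
The function $\psi_\tau$ is entire, and $h_\tau$ is bounded and continuous on $[0,\infty)$.

The gap of a $\tau$-matched pair is $\int h_\tau\,d(\mu_1-\mu_0)$. All finite integer moments of the pair agree, by differentiation of $\phi$ at zero. If $\psi$ is integrable, Tonelli's theorem applied to the nonnegative integrand in $\psi_\tau$ shows that the integrals of $\psi_\tau$ agree too. The gap is then $\int\psi\,d(\mu_1-\mu_0)$.

**Dilation.** The map $u\mapsto\lambda u$ turns a $\tau$-matched pair into a $\tau/\sqrt\lambda$-matched pair and multiplies its gap by $\lambda$.

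**Damping.** Following Ingham [17], take $\alpha_k\propto1/(k\log^2k)$ with $2\sum_{k\ge2}\alpha_k=1$, and let
$$\omega(x)=\prod_{k\ge2}\operatorname{sinc}^2(\alpha_kx).$$
This is the characteristic function of a symmetric variable $W\in[-1,1]$, and $0\le\omega\le1$. Every factor with $\alpha_k|x|\ge2$ is at most $1/4$, so $\omega(x)\le Ce^{-c|x|/\log^2(e+|x|)}$.

Multiply both laws of a $\tau$-matched pair by $\omega(\epsilon\sqrt u)$, with $\epsilon<\tau$, and put the lost mass at zero. Multiplication replaces $\phi(t)$ by $\mathbb E\phi(t+\epsilon W)$. Thus the lost masses are equal and the new pair is $(\tau-\epsilon)$-matched. Its moments are finite and its means do not increase. By dominated convergence, its gap tends to the original gap as $\epsilon\downarrow0$.

Finally, multiplying $\log\sin^2\varphi=-2\log2-2\sum_{k\ge1}\cos(2k\varphi)/k$ by $(1-\cos2\varphi)/2$ gives, for real constants $c_0,c_1$,
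$$\psi(\sin^2\varphi)=c_0+c_1\cos2\varphi+\sum_{k\ge2}\frac{\cos2k\varphi}{k(k^2-1)}. \tag{4}$$

### Proof of Proposition 1

**Step 1. Monotonicity and continuity.** Let $D(w)$ be the supremal gap of $1$-matched measures with mass $w$ and first moments at most one. Dilating by $\tau^2$ and dividing the measures by $\tau^2$ gives $\Gamma(\tau)=D(\tau^{-2})$. The function $D$ is concave, and $0\le D(w)\le4w$. The first two assertions follow once $D$ is shown to be unbounded.

Let $F(x)=\frac12\operatorname{sinc}^2(\pi x/2)$, whose Fourier transform is $(1-|t|/\pi)_+$. For $0<y\le1/2$, put
$$\nu_y=\sum_{k\in\mathbb Z}\frac{F(k+y)}{(k+y)^2}\,\delta_{(k+y)^2}.$$
By Poisson summation, $\nu_y$ has first moment one and $\phi_{\nu_y}''(t)=-(1-|t|/\pi)$ on $[-\pi,\pi]$. Thus $\nu_y$ and $\nu_{1/2}$ become $\pi$-matched after their masses are equalized by an atom at zero. Their gap is unbounded, because
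$$\int\psi\,d\nu_y=\sum_kF(k+y)\log\big((k+y)^2\big)\longrightarrow-\infty\qquad(y\downarrow0).$$

**Step 2. Small jumps.** Let $D_*\le4$ be the supremal gap of $1$-matched probability laws with no moment restriction. Dilation gives $\tau^2\Gamma(\tau)\le D_*$. Damping a nearly optimal pair and then dilating it gives $\tau^2\Gamma(\tau)\to D_*$ as $\tau\to\infty$. It remains to show that $8k^2\mathcal E_k\to D_*$.

By the duality for best approximation [6], $2\mathcal E_k$ is the largest difference of $\int\psi$ between two laws on $[0,1]$ with equal first $k$ moments. By (4),
$$2\mathcal E_k=\max\sum_{i>k}\frac{\gamma_1(i)-\gamma_0(i)}{i(i^2-1)},$$
where $\gamma_b(i)=\mathbb E\cos(2i\varphi_b)$ for random angles $\varphi_0,\varphi_1$, and the two sequences agree for $i\le k$.

Any $1$-matched pair supplies such sequences, namely $\gamma_b(i)=\phi_{\mu_b}(i/k)$. Riemann sums give $\liminf8k^2\mathcal E_k\ge D_*$.

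Conversely, by Poisson summation the piecewise linear interpolant of $i\mapsto\cos2i\varphi$ is
$$t\mapsto\sum_{l\in\mathbb Z}\operatorname{sinc}^2(\varphi+\pi l)\cos\big(2(\varphi+\pi l)t\big),$$
a characteristic function. Interpolating optimal sequences and replacing $t$ by $kt$ therefore gives a $1$-matched pair. Its gap is $8k^2\mathcal E_k$, since $\int(1-|t-i|)_+t^{-3}dt=1/(i(i^2-1))$ for $i\ge2$. Hence $8k^2\mathcal E_k\le D_*$. ∎

### Proof of Theorem 2

**Step 1. Choosing $G$.** The set $\mathcal M$ of laws on $[0,\infty)$ with mean at most one is convex and weakly compact. Let $g$ range over finite real combinations of $\cos(t\sqrt u)$ with $0\le t\le\tau$. The minimax theorem gives
$$\inf_g\max_{\mu_0,\mu_1\in\mathcal M}\int(h_\tau-g)\,d(\mu_1-\mu_0)=\Gamma(\tau),$$
because the infimum over $g$ is $-\infty$ for an unmatched pair. After adding a constant to a nearly optimal $g$, we have
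$$\Big|\int(h_\tau-g)\,d\mu\Big|\le\frac{\Gamma(\tau)}2+\frac\eta4\qquad(\mu\in\mathcal M). \tag{5}$$
Set $G=\psi_\tau+g$. Then $\psi-G=h_\tau-g$ is bounded on $[0,\infty)$.

For complex $w$, $|\operatorname{sinc}w|\le e^{|\Im w|}$ and $|1-\operatorname{sinc}w|\le\min(2,|w|^2)e^{|\Im w|}$. Since $\psi_\tau'(u)=c_\tau+2\int_0^\tau(1-\operatorname{sinc}(t\sqrt u))\,dt/t$, it follows that
$$|G'(u)|\le C\log(2+|u|)\,e^{\tau|\Im\sqrt u|}\qquad(u\in\mathbb C). \tag{6}$$

**Step 2. How much can one observation change the score?** Put $z=\tau/\sqrt s$. By (2), $\hat G(k+1)-\hat G(k)$ is the $k$-th derivative at zero of $e^\lambda G'(\lambda/s)/s$.

For $k\ge1$, apply Cauchy's formula on $\lambda=ke^{i\vartheta}$, $|\vartheta|\le\pi$. With $y=|\Im\sqrt\lambda|\ge\sqrt k|\vartheta|/\pi$,
$$\Re\lambda+zy=k+z^2/8-2(y-z/4)^2,\qquad\int_{-\pi}^\pi e^{-2(y-z/4)^2}d\vartheta\le\frac{C(1+z)}{\sqrt k}.$$
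Using (6) and $k!\le e\sqrt k(k/e)^k$, we obtain
$$|\hat G(k+1)-\hat G(k)|\le\frac{C(1+z)}s\,e^{z^2/8}\log(2+k/s). \tag{7}$$
This also holds for $k=0$. While the counts are at most $m$, adding one observation therefore changes the score by at most
$$b=C(1+z)Le^{z^2/8}/m'.$$

**Step 3. Expectation.** Suppose first that all $N$ observations were available. Each count would be Poisson, and a count with cell, row or column probability $p$ would contribute $G(Kp)$ in expectation, by (2). On the other hand,
$$I(P)=\log K+\frac1K\Big[\sum_{x,y}\psi(KP_{xy})-\sum_x\psi(KP_x)-\sum_y\psi(KP_y)\Big].$$
The empirical law of the $K$ numbers $KP_{xy}$ belongs to $\mathcal M$, so (5) bounds the bias from the cells. The marginals contribute at most $C(A+B)/K\le2C/B$.

For $k\ge m$ we have $\Pr(N>k)\le e^{-ck}$. By (7), truncating at $m$ changes the expectation by at most $K^Ce^{CK/m-cm}$. When $B$ and $m/\sqrt K$ exceed a large enough constant, the last two errors total at most $\eta/4$.

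**Step 4. Variation.** Given $N'=\min(N,m)$, bounded differences gives variance proxy $mb^2$. The conditional mean is $b$-Lipschitz in $N'$, and $\Pr(|N'-m'|\ge x)\le2e^{-x^2/(4m)}$. The score therefore has variance proxy
$$Cmb^2\le\frac{CL^2}K\Big(\frac Km\Big)^2e^{(1+\eta/2)\tau^2K/(4m)}\le v .$$
These bounds hold conditionally on earlier frames. Thus $\mathrm{MIS}_{t,n}-\Delta I_{t,n}$ is a term bounded by $\beta$ plus a martingale sum with variance proxy $2v/n$. Each inequality in (3) fails with probability at most $\rho/t^3$. A union bound finishes the proof. ∎

### Construction of the Hard Systems

Write $\ell_p(u)=\sqrt u/\log^p(e+u)$. Call a $\tau$-matched pair of probability laws *regular* if both have mean one, both dominate the measure $ce^{-C\ell_3(u)}du$, and
$$\mu_b\big((u,\infty)\big)\le Ce^{-c\ell_3(u)},\qquad|\mu_1-\mu_0|\big((u,\infty)\big)\le Ce^{-c\ell_2(u)} .$$
For $\theta\in[0,1]$, put $\mu_\theta=(1-\theta)\mu_0+\theta\mu_1$. The integer moments of $\mu_\theta$ do not depend on $\theta$.

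**Lemma 1.** *If $\Gamma(\tau)>\Delta$, there is a regular $\tau$-matched pair with gap greater than $\Delta$.*

*Proof.* By continuity, choose a pair with means at most one and gap above $\Delta$ that is matched slightly beyond $\tau$. Damp it slightly. Then mix into both laws the same small amount of the density proportional to $e^{-\ell_3(u)}$, dilated so that the resulting means are one. ∎

Fix a regular pair from now on.

**Lemma 2.** *Let $q_\theta$ be the law of $\operatorname{Poisson}(su)$ with $u\sim\mu_\theta$. As $s\downarrow0$, uniformly in $\theta,\theta'$,*
$$d_H^2(q_\theta,q_{\theta'})\le\exp\{-(1-o(1))\tau^2/(4s)\}.$$

*Proof.* Let $p_k(\lambda)=e^{-\lambda}\lambda^k/k!$ and $f_k(x)=p_k(sx^2)$. Then
$$|f_k(x+iy)|=e^{2sy^2}p_k\big(s(x^2+y^2)\big).$$
The integral of the last factor over $x$ is at most $3/\sqrt s$. To see this, split at $|x|=1/\sqrt s$ and use $p_k\le1$ and $\int_0^\infty p_k=1$.

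Shifting the contour bounds the Fourier transform by $|\tilde f_k(t)|\le3s^{-1/2}e^{2sy^2-ty}$ for $t,y>0$. Take $y=\tau/(4s)$. Fourier inversion and matching give, for $s\le1$,
$$|q_1(k)-q_0(k)|\le\frac2\pi\int_\tau^\infty|\tilde f_k(t)|\,dt\le Ce^{-\tau^2/(8s)}. \tag{8}$$

Let $J=\lceil s^{-1}\log^5(1/s)\rceil$. For $k\le J$, integration over $su\in[k,k+1]$ gives
$$q_\theta(k)\ge\frac c{\sqrt{J+1}}\exp\big\{-Cs^{-1}\log^{-1/2}(1/s)\big\}=e^{-o(1/s)} .$$
By (8) and $(\sqrt p-\sqrt q)^2\le(p-q)^2/p$, these indices contribute at most the claimed amount. The other indices contribute at most
$$\sum_{k>J}|q_1(k)-q_0(k)|\le|\mu_1-\mu_0|\big((\tfrac J{2s},\infty)\big)+2e^{-cJ}\le Ce^{-cs^{-1}\log^{1/2}(1/s)},$$
which is negligible. ∎

Independent cells give only approximately constant mutual information. We will remove the error with successively lighter blocks of rows.

For a nonnegative row $\mathbf u$, let $\Phi(\mathbf u)=\psi(|\mathbf u|)-\sum_y\psi(u_y)$. This function is homogeneous, concave and nondecreasing, with $\partial_y\Phi=\log(|\mathbf u|/u_y)$. The *summary* of a nonnegative table $M$ is $(\mathbf c,E)$, where $\mathbf c$ holds its column sums and $E=\sum_x\Phi(M_{x\cdot})$. Summaries add over disjoint sets of rows, and
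$$I(M/|M|)=f(\mathbf c,E):=H(\mathbf c/|\mathbf c|)-E/|\mathbf c| . \tag{9}$$
For a row of $B$ independent draws from $\mu_\theta$, set $E_\theta=\mathbb E\Phi/B$, which is continuous in $\theta$. If $\bar u$ is the row average, then $0\le\mathbb E\psi(\bar u)\le\operatorname{Var}\bar u$. Consequently
$$E_\theta=\log B-\int\psi\,d\mu_\theta+O(1/B). \tag{10}$$

**Lemma 3.** *Let $U$ be an $A'\times B$ array of independent draws from $\mu_\theta$, with $A/(2L^2)\le A'\le A$. For large $K$, except with probability $e^{-c\sqrt K/L^7}$, the summary of $U/(A'B)$ satisfies*
$$|\mathbf c-\mathbf 1/B|\le L^{-5},\qquad|E-E_\theta|\le L^{-5}. \tag{11}$$
*If $A=B$, its vector of row sums is likewise within $L^{-5}$ of uniform.*

*Proof.* Put $N=A'B$. Truncate the entries at $L^3$, and let $X=\sum(u_i-L^3)_+$ be the total removed. Since $\ell_3(L^3)/L\to\infty$, we have $\mathbb EX\le N/K$.

Let $Y_i=\sqrt{\min(u_i,K)}\,\mathbf 1\{u_i>L^3\}$. Then $Y_i\le CL^3\ell_3(u_i)$, so the tail bound gives $\mathbb Ee^{cY_i/L^3}\le1+1/K$ for a small $c$. Put $x=N/(4L^6)$, which lies between $K/(8L^8)$ and $K$. If $X>x$, then $\sum Y_i\ge(\sum Y_i^2)^{1/2}\ge\sqrt x$. Markov's inequality gives
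$$\Pr(X>x)\le e^{1-c\sqrt K/L^7}.$$

Truncation changes $\mathbf c$ by $X/N$. By concavity, it changes $E$ by at most $(X/N)\log B$, since $\partial_y\Phi\le\log B$ at a truncated coordinate. Both changes are at most $L^{-5}/4$ when $X\le x$.

After truncation, the mean of $|\mathbf c-\mathbf 1/B|$ is at most $C/\sqrt{A'}+1/K$, and the mean of $E$ is within $L/K$ of $E_\theta$. Both errors are $o(L^{-5})$, because $A\ge\sqrt K$. One entry changes either statistic by at most
$$\frac1N\int_0^{L^3}\log(BL^3/u)\,du\le\frac{2L^4}N .$$
By bounded differences, a deviation of $L^{-5}/4$ has probability at most $2e^{-cN/L^{18}}$, which is negligible. The argument for row sums is the same, with $C/\sqrt B$ in place of $C/\sqrt{A'}$. ∎

**The table.** Put $w_i=L^{-3i}$, and let $r$ be the least index with $w_r\le K^{-4}$. For large $K$, $r\le L$. Put $d=2\lfloor\sqrt K/L\rfloor$, and divide the rows of $M$ as follows.

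- Each of blocks $1,\dots,r$ has $A_i=\lfloor A/L^2\rfloor$ rows.
- A *final block* has $d$ rows.
- Block $0$ has the remaining $A_0=(1-o(1))A$ rows.

Block $i$ has entries $w_iu_{xy}/(A_iB)$, with the $u_{xy}$ drawn independently from $\mu_{\theta_i}$. The parameter $\theta_0$ is deterministic, and $\theta_i$ may depend on earlier blocks.

Row $k$ of the final block is
$$\frac1{Kd}\big(\sin^2\varphi_k,\ \cos^2\varphi_k,\ 0,\dots,0\big),\qquad\varphi_k=\varphi+\frac{\pi(k+R)}d,$$
where $R$ is an independent uniform shift in $\{1,\dots,d\}$ and $\varphi$ may depend on the other blocks. As in Gauss–Chebyshev quadrature, *every polynomial of degree below $d$ in these entries has an average over $R$ that does not depend on $\varphi$.* Indeed, it is a trigonometric polynomial of degree below $d$ in $2\varphi+2\pi R/d$.

The final block has mass $1/K$ and fixed column sums. By (4) and the evenness of $d$, its contribution to $E$ is
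$$\text{const}-\frac2K\sum_{k\in\{d,2d,\dots\}}\frac{\cos2k\varphi}{k(k^2-1)}.$$
This does not depend on $R$. Comparing $\varphi=0$ with $\varphi=\pi/(2d)$ shows that it ranges over an interval of length at least $4/(Kd^3)\ge K^{-3}$.

Call a level $a$ *admissible* if $\int\psi\,d\mu_0<a<\int\psi\,d\mu_1$.

**Lemma 4.** *Fix an admissible level $a$. For large $A,B$, the parameters can be chosen so that, except with probability $\varepsilon_K=e^{-\sqrt K/L^8}$,*
$$I(M/|M|)=a\qquad\text{and}\qquad|M|\ge1-L^{-5}.$$

*Proof.* We maintain a forecast of (9). A block already drawn enters with its true summary. An undrawn block $i\ge1$ enters with $w_i(\mathbf 1/B,\bar E)$, where $\bar E=(E_0+E_1)/2$. The final block enters with the midpoint of its range.

Before drawing block $i$, replace its summary by $w_i(\mathbf 1/B,E_\theta)$. Let $\theta_i$ be the smallest $\theta$ that makes the forecast equal to $a$. For $i=0$ such a value exists by continuity, since (10) shows that the forecast is $\int\psi\,d\mu_\theta+o(1)$.

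Suppose blocks $0,\dots,i$ satisfy (11). All forecast summaries so far have $1/2\le|\mathbf c|\le2$ and $0\le E\le2L$. Drawing block $i$ moves each component by at most $w_iL^{-5}$, a number no smaller than $K^{-5}$. By continuity of entropy, the forecast is now within
$$CL\cdot w_iL^{-5}=Cw_{i+1}/L$$
of $a$. By (10), varying $\theta_{i+1}$ can move the forecast by at least $cw_{i+1}$ in either direction. For large $K$, the next choice therefore exists.

After block $r$, the error is at most $K^{-4}$, and a choice of $\varphi$ removes it exactly. If any block violates (11), set all later parameters to zero. Lemma 3 and a union bound give the stated probability. ∎

We call the event that every block satisfies (11) the *good event*.

### Proof of Theorem 1

**Upper bounds in (a) and (b).** Choose $\tau$ and $\eta$ with $\beta=\Gamma(\tau)+\eta<\Delta/j$. For $j=1$, reject when the average score differs from the baseline by more than $\Delta/2$. For $j=2$, reject when $|\mathrm{MIS}_{2n,n}|>\Delta/2$.

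The statistic has bias at most $j\beta/2<\Delta/2$ and variance proxy $jv/n$. Hence $n_j\le\lceil Cv\rceil$. Letting $\tau^2/4\downarrow\kappa(\Delta/j)$ and $\eta\downarrow0$ gives the upper bound in (a). For (b), use only $\lceil cK/L\rceil$ observations per frame and arrange $(1+\eta)\tau^2/4<c$. Then $v\to0$.

**Lower bound in (a).** Fix $\eta>0$ and $\tau$ with $\Gamma(\tau)>\Delta/j$. Take a regular pair with gap above $\Delta/j$. For an admissible level $a$, let $\pi_a$ be the law of $M/|M|$ conditioned on the good event. Let $Q_a$ be the resulting law of one frame. We claim that, for fixed admissible $a,a'$,
$$d_H^2(Q_a,Q_{a'})\le CK\exp\Big\{-(1-o(1))\frac{\tau^2K}{4(1+\eta)m}\Big\}. \tag{12}$$

First leave $M$ unconditioned and, given $M$, observe independent Poisson counts with means $(1+\eta)mM_{xy}$. The total count in the final block is Poisson with a fixed mean at most one. Given any total below $d$, the law of that block's counts does not depend on $\varphi$. We may therefore replace them by independent counts generated with $\varphi=0$, at total variation cost at most $e^{-d}$.

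Next replace the counts of blocks $r,r-1,\dots,1$, in this order, by independent counts generated with $\theta_i=0$. At each step, condition on the earlier blocks and their counts, which fixes $\theta_i$. These blocks have Poisson scale $s\le Cm/(KL)$. By Lemma 2, the total cost is at most $Ke^{-cLK/m}$.

Only block $0$ now depends on the level. Its counts are i.i.d., with scale $s=(1+\eta+o(1))m/K$. Lemma 2 bounds their squared Hellinger distance by the right side of (12).

Conditioning on the good event costs at most $\varepsilon_K$ in total variation. On that event, the total count is at least $m$ except with probability $e^{-cm}$. Selecting $m$ of the counted points at random, in random order, then gives an i.i.d. frame from $M/|M|$. Since $K/m\le\sqrt K/L^{10}$, all these costs are negligible in (12). The claim follows.

For $j=1$, take admissible levels $\Delta$ apart and draw the $P_t$ independently from the corresponding prior. Every realization is exactly well-regulated. A successful test requires
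$$(1-2\rho)^2\le n\,d_H^2(Q_a,Q_{a'}).$$

For $j=2$, choose $a$ so that $a-\Delta/2$ and $a$ are admissible. Form a second regular pair
$$\mu_b'=(1-\epsilon)\mu_b+\epsilon\big((1-V^{-1})\delta_0+V^{-1}\delta_V\big),\qquad V\ge1.$$
Here $\int\psi\,d\mu_b'=(1-\epsilon)\int\psi\,d\mu_b+\epsilon\log V$. Choose $\epsilon$ small, and then $V$, so that $a$ and $a+\Delta/2$ are admissible for this pair.

Use the first pair in the first half of the stream and the second pair in the second half. Take levels $(a,a)$ under the null and $(a-\Delta/2,a+\Delta/2)$ under the alternative. Then (12) applies to each of the $2n$ frames.

In both cases $n_j$ is at least a constant divided by the right side of (12). Also $n_j\ge1$. Let $\tau^2/4\uparrow\kappa(\Delta/j)$ and $\eta\downarrow0$.

**Part (c).** Take a regular pair with admissible levels $a,a'$ at least $\Delta$ apart. Suppose the compact convex hulls of
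$$\{P^{\otimes m}:I(P)=a\}\qquad\text{and}\qquad\{P^{\otimes m}:I(P)=a'\}$$
are disjoint. Strict separation gives a homogeneous polynomial of degree $m$ that is positive on the first level set and negative on the second.

Evaluate it at $M$ and average over $R$. Since $m<d$, the result is a polynomial $F$ of degree at most $m$ in the variables $u_{xy}$ alone. It is positive on the good event for $a$ and negative on the good event for $a'$.

Integrating the blocks in reverse order shows that, under either construction, every polynomial in the $u_{xy}$ has the same expectation as under independent draws from $\mu_0$. In particular, $\mathbb EF$, $\|F\|_2$ and $\|F\|_4$ are the same under both.

Let $T_k$ be the orthonormal polynomials of $\mu_0$. Regularity gives $\int_0^1T_k^2\,du\le C$. Expansion in shifted Legendre polynomials therefore bounds the sum of the absolute coefficients of $T_k$ by $C^k$, for $k\ge1$. The tail of $\mu_0$ is at most $Ce^{-cu^{1/3}}$, so
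$$\|T_k\|_4\le(Ck)^{3k}\le K^{3k}\qquad(1\le k\le m).$$
There are at most $(K+1)^m$ products of these polynomials with total degree at most $m$. Expanding $F$ in them and applying Cauchy–Schwarz gives $\|F\|_4\le K^{4m}\|F\|_2$.

Hölder's inequality $\|F\|_2^3\le\|F\|_1\|F\|_4^2$ now yields $\|F\|_1\ge K^{-8m}\|F\|_2$ under either construction. Under the one for $a$,
$$\mathbb EF\ge\|F\|_1-2\sqrt{\varepsilon_K}\,\|F\|_2\ge\big(K^{-8m}-2\sqrt{\varepsilon_K}\big)\|F\|_2>0,$$
because $mL\le\sqrt K/L^9$. The construction for $a'$ gives $\mathbb EF<0$, a contradiction.

The convex hulls therefore meet, which supplies the two priors. Drawing each $P_t$ independently from them makes the null and alternative streams identically distributed in both problems of Definition 2. ∎

### Proof of the Corollaries

For entropy, use the score $\hat H=\log K-K^{-1}\sum_i\hat G(N_i)$. The proof of Theorem 2 gives it the same bias and variance bounds. The upper bounds in Corollary 1 follow by taking $\beta<2\epsilon$ and $v\to0$, as in Theorem 1(b).

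For Corollary 2, take $\beta<\Delta$ and $m=\lceil C\sqrt K\rceil$. The score is bounded, so for a small enough $\gamma>0$ we may answer "high" with probability $\frac12+\gamma(\hat H-h-\Delta/2)$. This is correct with probability above $1/2$.

For the lower bounds, it suffices to consider $\lfloor\sqrt K\rfloor^2$ symbols arranged in a square table. Add the row-sum conclusion of Lemma 3 for block $0$ to the good event. On that event, continuity of entropy gives $H(X)=\log A+o(1)$ and $H(Y)=\log B+o(1)$. The joint entropy is therefore $\log K-a+o(1)$, uniformly.

For Corollary 1, let $m=\lfloor cK/L\rfloor$ with $0<c<\kappa(2\epsilon)$. Choose $\tau,\eta$ with $(1+\eta)c<\tau^2/4<\kappa(2\epsilon)$, and admissible levels more than $2\epsilon$ apart. The bound (12) tends to zero, whereas an accurate estimator would distinguish the two priors. For mutual information, the same argument applies to the original $A\times B$ table.

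For Corollary 2, choose admissible levels more than $\Delta$ apart, and $h$ so that the two constructions fall on opposite sides of the promise. The acceptance probability of a successful algorithm, minus $1/2$, is a homogeneous polynomial of degree $m$ with opposite signs on the two good events. The proof of Theorem 1(c) excludes such a polynomial. ∎
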